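# Minimax Regret for Causal Bandits on Unknown Trees, with an Extension to All DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Meisami and Tewari (2021) showed that a causal bandit on an unknown tree, with $n$ variables, $K$ values per variable and degree $d$, admits regret $\widetilde O(Kd\max\{\varepsilon^{-2},\Delta^{-2}\}\log^2 n+\sqrt{KT})$. Here $\varepsilon$ and $\Delta$ are the identifiability gaps for edges and for the reward. Under the same assumptions, at any fixed confidence level, we obtain

$$O\Big(\frac{K\log n}{\varepsilon^2}+\frac{K+d\log_d n}{\Delta^2}+\sqrt{KT}\Big).$$

Once $n$ exceeds a fixed polynomial in the other problem parameters, we prove a lower bound that matches up to a universal constant, for every horizon and including the dependence on the confidence level. We also give an algorithm for arbitrary DAGs. It needs no intersection-incomparability condition, and its regret does not grow with the number of chain components.

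## 1 Introduction

The regret of a multi-armed bandit algorithm grows with the number of arms unless the arms share structure. In a causal bandit (Lattimore et al., 2016), that structure is a causal model, and the arms are interventions on its variables. Suppose that one of $n$ variables, each with $K$ values, is the only direct cause of the reward. A learner who knows this variable has regret of order $\sqrt{KT}$. A learner who ignores the model has regret of order $\sqrt{nKT}$.

Lu, Meisami and Tewari (2021), abbreviated LMT below, showed that the essential graph can close most of this gap. On trees, their algorithm CN-UCB finds the direct cause in

$$O\big(Kd\max\{\varepsilon^{-2},\Delta^{-2}\}\log(nK/\delta)\log n\big)\tag{1}$$

rounds with probability $1-\delta$. Their lower bounds show that the identifiability assumptions cannot be dropped, but do not determine the regret when those assumptions hold. Beyond trees, their guarantee needs a condition on clique graphs. It is also linear in the number of chain components, which is of order $n$ even for a directed grid. This paper addresses both issues.

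**Our contributions.**

1. For trees we give an algorithm, CN-Replay, that replaces the product (1) by the sum

$$H=\frac{K\log(n/\delta)}{\varepsilon^2}+\frac{d\log_d n+(K+d)\log(1/\delta)}{\Delta^2}.\tag{2}$$

   It looks for values that move the reward only once, at the root. It tests every other node by replaying values observed at that node (Theorem 1).

2. We show that $\min\{T,\,H+\sqrt{KT\log(1/\delta)}\}$ is the minimax regret at confidence $1-\delta$, up to a universal constant, when $n\ge H^2$ (Theorem 3).

3. For every DAG, we find the direct cause at a cost governed by the number of sources and the out-degree of the transitive reduction. All other graph parameters enter through logarithms (Theorem 2). Linear dependence on both governing parameters is necessary (Theorem 4).

## 2 Related work

The closest work is LMT, which builds on the central node method of Greenewald et al. (2019). To our knowledge, (1) was the best bound for causal trees in this model. Konobeev et al. (2025) dispense with the essential graph by assuming a gap for every ancestor–descendant pair. Their algorithm spends at least $K\max\{\varepsilon^{-2},\Delta^{-2}\}$ rounds on each node it examines, and on $d$-ary trees it examines $\Omega(n/\log_d n)$ nodes. Shahverdikondori et al. (2026) obtain nearly optimal rates without gap assumptions, where single-node interventions force regret polynomial in $n$. Other work on unknown graphs treats additive rewards (Malek et al., 2023), linear models (Yan and Tajer, 2024) and confounders (Elahi et al., 2024).

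We use several ideas from the search literature. In a known rooted DAG of out-degree $d$, a target can be found with $O(d\log_d n)$ noiseless reachability queries, and this is optimal (Tao et al., 2019; S. Lu et al., 2023). Multiplicative weights are a standard way to search under noise (Emamjomeh-Zadeh et al., 2016; Dereniowski et al., 2019). We need a version whose steps have unequal costs. Our edge tests avoid a factor $\log K$ by geometric thinning, in the spirit of Feige et al. (1994). Lemma 4 is a weighted form of the Meek separator of Shiragur et al. (2023) and follows their argument.

## 3 Preliminaries

We work in the model of LMT. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only universal constants.

### 3.1 Causal models

Let $D$ be a DAG on a set $V$ of $n$ variables with values in $[K]$. Each variable has a conditional law for every configuration of its parents. The observational law $P$ is the product of these conditionals. The intervention $\mathrm{do}(v=x)$ replaces the law of $v$ by the constant $x$. The ancestors $\mathrm{An}(v)$ and the descendants $\mathrm{De}(v)$ both include $v$.

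Write $[D]$ for the Markov equivalence class of $D$. The *essential graph* $\mathcal E(D)$ keeps the arrows shared by all members of $[D]$ and leaves the other edges undirected. Its *chain components* are the components formed by the undirected edges. Throughout, $d\ge2$ bounds the number of undirected edges at a node.

A *causal tree* is a tree directed away from a root, and its essential graph is its skeleton. A *causal forest* is a DAG whose chain components are trees. The *branches* at a node $v$ of a tree are the components left after deleting $v$. For every distribution $q$ on the nodes there is a *central node*, at which every branch has mass at most $1/2$.

### 3.2 Causal bandit problems

In each of $T$ rounds, the learner plays $\mathrm{do}()$ or some $\mathrm{do}(v=x)$. It then observes all variables and a reward $\mathbf R$. Given the variables, the law of $\mathbf R$ depends only on an unknown $X_R\in V$. It has mean $f(X_R)\in[0,1]$ and 1-sub-Gaussian noise.

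The mean $\mu_a$ of any action $a$ is an average of values of $f$. Hence the regret is $R_T=T\max_x f(x)-\sum_t\mu_{a_t}$. The learner is given $\mathcal E(D)$, $P$, $T$, a level $\delta\le1/2$, and numbers $\varepsilon,\Delta\in(0,1]$ for which the following hold.

**Assumption 1.** There are no hidden common causes, and $P$ is Markov and faithful to $D$.

**Assumption 2 (edge gap).** For each edge $v\to w$, there are $x,y$ with $|P(w=y\mid\mathrm{do}(v=x))-P(w=y)|>\varepsilon$.

**Assumption 3 (reward gap).** For each $v\in\mathrm{An}(X_R)$, there is $x$ with $|\mu_{\mathrm{do}(v=x)}-\mu_{\mathrm{do}()}|\ge\Delta$.

## 4 CN-Replay for trees

**Theorem 1.** Let $D$ be a causal tree, and let Assumptions 1–3 hold. For every $T$, with probability at least $1-\delta$, CN-Replay has regret

$$R_T=O\Big(\frac{K\log(n/\delta)}{\varepsilon^2}+\frac{d\log_d n+(K+d)\log(1/\delta)}{\Delta^2}+\sqrt{KT\log(1/\delta)}\Big).$$

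In contrast with (1), the degree multiplies neither $K$ nor $\varepsilon^{-2}$, and the dependence on $n$ is a single logarithm.

### 4.1 Description of CN-Replay

> **Algorithm 1 (CN-Replay).**
>
> **Stage 1.** Find the root $\rho$ by weighted search with edge tests.
>
> **Stage 2.** Find two values of $\rho$ whose mean rewards differ by at least $\Delta/2$. Then find $X_R$ by weighted search with replay tests.
>
> **Stage 3.** Run an index policy on the $K$ interventions on $X_R$.

*Weighted search* keeps a weight $w_u$ for each node, initially 1. Summing over ordered pairs, put

$$\Phi=\sum_{u\ne v}w_uw_v,\qquad q(u)=\frac{w_u}{\Phi}\sum_{v\ne u}w_v .$$

Then $q$ is a distribution with $q(u)\le1/2$ for all $u$. A *step* chooses tests based on $q$. It returns a set $S$ believed to contain the target, a factor $\gamma\in(0,1]$ and a *credit* $\tau>0$. All weights outside $S$ are multiplied by $\gamma$. The search has parameters $\theta,\beta\in(0,1]$. It stops when the total credit reaches $2\theta\log n+\log(1/\beta)$, and outputs a heaviest node.

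**Stage 1.** Interventions on a node orient $j$ of its edges at once, at a cost logarithmic in $j$. At a central node, we examine the 2, 4, 16, 256, … heaviest branches until the parent appears. An expensive step therefore ends in a light branch and earns a proportionally large credit. This removes the degree from the cost.

**Stage 2.** To *replay $x$ at $v$*, play $\mathrm{do}(\rho=x)$ and read the value $y$ of $v$. Then play $\mathrm{do}(v=y)$ and record the reward of this second round.

**Claim 1.** The recorded reward has mean $\mu_{\mathrm{do}(\rho=x)}$ if $v\in\mathrm{An}(X_R)$, and mean $\mu_{\mathrm{do}()}$ otherwise.

A contrast found at the root thus reappears at full strength at every ancestor of $X_R$. An ancestry test then takes $O(\Delta^{-2})$ rounds, whatever the value of $K$.

**Stage 3.** Put $L=\log(8/\delta)$ and $\eta=\sqrt{KL/T}$. Play each arm once. Afterwards play an arm maximizing $\hat\mu_a+L/(\eta N_a)$, where $\hat\mu_a$ is its empirical mean and $N_a$ is its number of plays. Bonuses of order $1/N_a$ were used by Simchi-Levi et al. (2022) to control the tail of the regret.

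## 5 Extension to all causal graphs

### 5.1 Preliminaries for general graphs

The following parameters are determined by $\mathcal E(D)$:

- $s$ is the number of sources of $D$.
- $h$ is the largest out-degree in the transitive reduction of a member of $[D]$.
- $\omega$ is the largest size of a clique within a chain component, or 2 if that is larger.
- $\lambda=\min\{\omega,\log_2d\}$.

To *query* a node is to orient all its edges. After a set $I$ has been queried, let $\mathcal E_I$ keep the arrows shared by all members of $[D]$ that agree with the answers. We call its chain components *cells*. For a cell $G$, let $\mathrm{reach}(G)$ be the set of nodes reachable from $G$ along arrows and undirected edges of $\mathcal E_I$.

A cell is *heavy* if $q(\mathrm{reach}(G))>3/4$, and *light* otherwise. A *frontier* is a family of light cells whose reaches together have mass at least $1/4$.

### 5.2 Frontier search for general causal graphs

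Claim 1 can fail when several paths lead to $X_R$, so here ancestry is tested directly.

> **Algorithm 2.** Run weighted search with the following step, and then run Stage 3 on its output.
>
> 1. Find a frontier $G_1,\dots,G_k$ with $k\le\max\{s,h\}$. Partition the union of their reaches into sets $U_j\subseteq\mathrm{reach}(G_j)$.
> 2. For each $j$, find $x_j\in G_j$ with $q(\mathrm{De}(x_j)\cap U_j)\ge q(U_j)/2$. Test whether $x_j\in\mathrm{An}(X_R)$. If the answer is no, mark $\mathrm{De}(x_j)\cap U_j$.
> 3. Draw an index $J$ with probability proportional to $q(U_J)$. If the answer for $x_J$ was yes, mark $V\setminus\mathrm{reach}(G_J)$.
> 4. Return the unmarked nodes as $S$, with $\gamma=1/2$ and $\tau=1/200$.

**Theorem 2.** Let $D$ be any DAG, and let Assumptions 1–3 hold. For every $T$, with probability at least $1-\delta$, Algorithm 2 has regret

$$R_T=O\Big(K\log\frac n\delta\,\Big[\frac{(s+h+\lambda)\log\omega\,\log d}{\varepsilon^2}+\frac{s+h}{\Delta^2}\Big]+\sqrt{KT\log(1/\delta)}\Big).$$

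The regret is therefore logarithmic in $n$ on every DAG with bounded degree and boundedly many sources. It is polylogarithmic in $n$ whenever $s+h$ is, however large the cliques are.

For forests, the search term is no larger in order than the one in Theorem 2 of LMT. For the graphs in their Theorem 3, it is at most $O(\log^2\omega)$ times their search term at the worst position of $X_R$ (Appendix A.4). On the directed grid it is exponentially smaller. The clique size also disappears from the term that grows with $T$.

## 6 Lower bounds

Both results below allow the policy to know $\mathcal E(D)$, $P$ and all parameters. The instances have Gaussian rewards and satisfy Assumptions 1–3. The constant $c>0$ is universal.

**Theorem 3 (trees).** Let $K\ge4$, $d\ge3$, $\varepsilon,\Delta\le1/80$ and $\delta\le1/16$. Suppose $n\ge H^2$, with $H$ as in (2). For every $T$ and every policy, there is a causal tree with at most $n$ variables and degree at most $d$ on which

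$$R_T\ge c\min\big\{T,\;H+\sqrt{KT\log(1/\delta)}\big\}$$

with probability greater than $\delta$.

Since $R_T\le T$, this matches Theorem 1. Some lower limit on $n$ is needed, because ignoring the graph gives regret $O(\sqrt{nKT\log(1/\delta)})$.

**Theorem 4 (beyond trees).** Let $g\ge3$, $K\ge4$, $\varepsilon\le1/80$, $\Delta\le1/2$ and $n\ge(gK/\varepsilon^2)^2$. For every $T$ and every policy, there is a causal forest with at most $n$ variables and $d=3$ on which

$$R_T\ge c\min\{T,\;gK\varepsilon^{-2}\log n\}$$

with probability greater than $1/16$. The forest can be taken to have $s=g$ and $h\le3$. It can also be taken to have $s=2$ and $h=g$.

Thus the search term of Theorem 2 is optimal in this range of $n$ when $d$ and $\delta$ are constants and $\varepsilon\le\Delta$. In particular, the product of $K$ and the out-degree, which Theorem 1 removes for trees, is unavoidable for general DAGs.

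## 7 Discussion

We determined the minimax regret on large unknown causal trees and removed the structural condition needed for general graphs. Three questions remain.

First, we do not know the exact rate when $n<H^2$. Second, our hard instances, like those of LMT, contain values of observational probability zero. If $P$ has full support on a tree, one can read from $P$ which value to try for each edge, and the first $K$ in (2) improves to $\min\{K,d\}$. We have not determined the optimal rate for that smaller class. Third, we have not shown that the $\Delta^{-2}$ term of Theorem 2, or its dependence on $\omega$ and $d$, is optimal.

## A Proofs for theorems

In the upper bounds we assume $n\ge2$, since otherwise no search is needed. Every test uses fresh samples. Each search has a deterministic bound on its length, which also bounds its regret, even if the horizon interrupts it. Under any action, including a randomized one, the centered reward is sub-Gaussian with variance proxy $5/4$.

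### A.1 Tools

We use *median elimination* (Even-Dar et al., 2006). Given $k$ distributions and $\beta\le1/2$, it takes $O(k\alpha^{-2}\log(1/\beta))$ samples. With probability at least $1-\beta$, it returns a distribution whose mean is within $\alpha$ of the largest. Its proof uses only Hoeffding's tail bound, so it applies to sub-Gaussian laws with bounded variance proxy.

**Lemma 1 (tests).** Fix a node $v$ and $\beta\le1/2$. With error probability at most $\beta$, one can

(a) orient any $j$ given edges at $v$ in $O(K\varepsilon^{-2}\log(j/\beta))$ rounds;

(b) decide whether $v\in\mathrm{An}(X_R)$ in $O(K\Delta^{-2}\log(1/\beta))$ rounds.

*Proof.* (a) A *check* of the value $x$ at level $\alpha$ plays $\mathrm{do}(v=x)$ for $O(\varepsilon^{-2}\log(1/\alpha))$ rounds. It flags a neighbor $w$ if some empirical probability of $w$ differs from its observational value by more than $\varepsilon/2$.

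Intervening on $v$ does not change the law of a parent. By the Dvoretzky–Kiefer–Wolfowitz inequality, any check therefore flags a given parent with probability at most $\alpha$. By the same inequality and Assumption 2, each child has a witness value whose check flags it with probability at least $1-\alpha$.

Start with a list $A_w=[K]$ for each of the $j$ neighbors. In pass $\ell=1,2,\dots$, check every value in the union of the lists of undecided neighbors, at level $\alpha_\ell=\beta4^{-\ell}/j^2$. Delete from $A_w$ the values that did not flag $w$. Declare $w$ a parent if $A_w$ is empty, and a child if $|A_w|>K2^{-\ell}/j$.

All neighbors are decided once this threshold is below 1. Pass $\ell$ checks at most $K2^{1-\ell}$ values, which gives the stated length. A child is misclassified only if its witness is deleted, which has probability at most $\sum_\ell\alpha_\ell\le\beta/j$. By Markov's inequality, a parent is misclassified with probability at most $\sum_\ell j2^\ell\alpha_\ell=\beta/j$.

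(b) Use the same procedure with $j=1$. A check now compares the empirical rewards of $\mathrm{do}(v=x)$ and $\mathrm{do}()$ at threshold $\Delta/2$. For a non-ancestor the two means agree for all $x$. For an ancestor, Assumption 3 supplies a witness. ∎

Let $x^*$ be the target of a weighted search, and let $\phi$ be the factor by which a step changes $\Phi$. From the definitions,

$$\phi\le q(S)+\gamma(1-q(S)),\qquad\text{and}\qquad\phi\le\gamma\ \text{ if }|S|=1.\tag{3}$$

Put $Z=\phi$ if $x^*\in S$, and $Z=\phi/\gamma^2$ otherwise.

**Lemma 2 (weighted search).** Suppose that credits are bounded away from zero and that every step satisfies $\mathbb E[e^\tau Z^\theta\mid\text{past}]\le1$. Then the search outputs $x^*$ with probability at least $1-\beta$.

*Proof.* The process $M=e^{\text{total credit}}(\Phi/w_{x^*}^2)^\theta$ is a nonnegative supermartingale with initial value at most $n^{2\theta}$. If the output is wrong, another node has weight at least $w_{x^*}$, so $\Phi\ge w_{x^*}^2$. The final value of $M$ is then at least $n^{2\theta}/\beta$. Optional stopping and Markov's inequality finish the proof. ∎

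**Lemma 3 (Stage 3).** When run on $X_R$, Stage 3 has regret at most $7\sqrt{KTL}$ with probability at least $1-\delta/4$.

*Proof.* Let $W_{a,m}$ be the sum of the first $m$ noise terms of arm $a$. The processes $\exp(\pm\eta W_{a,m}-\eta^2m/2)$ are supermartingales. By the maximal inequality, with probability at least $1-e^{-L}$, the index of a fixed best arm never falls below $\max f-\eta/2$.

The variables $Y_a=\sup_{m\ge0}(\eta W_{a,m}-\eta^2m/2)$ are independent and satisfy $\Pr(Y_a\ge y)\le e^{-y}$. Hence $\mathbb Ee^{Y_a/2}\le2$, and $\sum_aY_a\le2K+2L$ with probability at least $1-e^{-L}$.

Assume both events. If arm $a$ is played $m+1\ge2$ times, comparing indices at its last play gives

$$m(\max f-\mu_a)\le W_{a,m}+L/\eta+\eta m/2\le(Y_a+L)/\eta+\eta m .$$

Summing over arms bounds the regret by $\min\{K,T\}+5KL/\eta+\eta T\le7\sqrt{KTL}$. ∎

### A.2 Proof for Theorem 1

*Proof of Claim 1.* Suppose $v\in\mathrm{An}(X_R)$. The unique path from $\rho$ to $X_R$ passes through $v$. Multiplying transition matrices along this path gives

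$$P(X_R=\cdot\mid\mathrm{do}(\rho=x))=\sum_yP(v=y\mid\mathrm{do}(\rho=x))\,P(X_R=\cdot\mid\mathrm{do}(v=y)).$$

The right side is the law of $X_R$ in the second round of the replay. If $v\notin\mathrm{An}(X_R)$, no intervention on $v$ changes the law of $X_R$. ∎

We allow failure probability $\delta/4$ for each of the three tasks below, and analyze each assuming that the earlier ones succeeded.

**Finding the root.** Take $\theta=1$. In a step, let $v$ be central for $q$, and order its neighbors by decreasing branch mass. Put $J_i=2^{2^i}$. At level $i=0,1,\dots$, orient the edges to the first $\min\{J_i,\deg v\}$ neighbors by Lemma 1(a), with error $\beta_i=J_i^{-6}/20$.

- If some neighbor is declared a parent, stop, and let $S$ be the branch of the first such neighbor.
- If none is and $J_i\ge\deg v$, stop with $S=\{v\}$.

On stopping at level $i$, set $\gamma=1/J_i$ and $\tau=\frac18\log J_i$. The costs of the levels grow geometrically, so the step takes $O(K\varepsilon^{-2}\tau)$ rounds.

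An error-free step stops at some level $i^*$ with a set $S^*$ containing $\rho$. Write $J=J_{i^*}$. If $S^*$ is a branch, its mass is at most $1/2$. Its mass is also at most $J^{-1/2}$, because for $i^*\ge1$ its rank exceeds $J_{i^*-1}=\sqrt J$. By (3), the outcome $(i^*,S^*)$ has

$$e^\tau Z\le\begin{cases}\tfrac34\,2^{1/8}&J=2,\\ \tfrac58\,4^{1/8}&J=4,\\ 2J^{-3/8}&J\ge16.\end{cases}$$

If $S^*=\{v\}$, it has $e^\tau Z\le J^{-7/8}$. All these values are below $5/6$.

Now consider any other outcome, stopping at level $i$. If $i\le i^*$, the test at level $i$ erred. If $i>i^*$, the test at level $i-1$ erred. These outcomes at level $i$ therefore have total probability at most $J_i^{-3}/10$, and they have $e^\tau Z\le J_i^{17/8}$. Thus

$$\mathbb E[e^\tau Z]\le\frac56+\frac1{10}\sum_{i\ge0}J_i^{-7/8}<1 .$$

Lemma 2 applies. Since $J_i\le n^2$ at every level reached, the total credit is $O(\log(n/\delta))$. The search takes $O(K\varepsilon^{-2}\log(n/\delta))$ rounds.

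**Finding a contrast.** The mean $\mu_{\mathrm{do}()}$ is a weighted average of the means $\mu_{\mathrm{do}(\rho=x)}$. By Assumption 3, their range is at least $\Delta$. Run median elimination with accuracy $\Delta/4$, once on the rewards and once on their negatives. In $O(K\Delta^{-2}\log(1/\delta))$ rounds, this gives $x^+,x^-$ with

$$\mu_{\mathrm{do}(\rho=x^+)}-\mu_{\mathrm{do}(\rho=x^-)}\ge\Delta/2 .$$

By Claim 1, the difference between replays of $x^+$ and $x^-$ at $v$ has mean at least $\Delta/2$ if $v\in\mathrm{An}(X_R)$, and mean 0 otherwise. Apply this at the endpoint of an edge that is farther from $\rho$, and threshold the average at $\Delta/4$. The result is a *side test*: it tells which side of the edge contains $X_R$, with error $\beta$, in $O(\Delta^{-2}\log(1/\beta))$ rounds.

**Finding $X_R$.** Replacing $d$ by $\max\{d,16\}$ changes (2) by at most a constant factor, so assume $d\ge16$. Take $\theta=1/\log d$. In a step, let $v$ be central, and let $p\le1/2$ be the largest branch mass at $v$.

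*Case $p\ge d^{-1/2}$.* Run a side test on the edge to the heaviest branch, with error $d^{-1/2}/12$. Let $S$ be the reported side, and set $\gamma=1/2$. Both sides have mass at most $1-p$, so

$$\mathbb EZ\le1-\frac p2+\frac{3}{12\sqrt d}\le1-\frac1{4\sqrt d}.$$

By Jensen's inequality, $\tau=\theta/(4\sqrt d)$ meets the condition of Lemma 2. The step takes $O(\Delta^{-2}\log d)$ rounds. This is $O(d\Delta^{-2}\tau)$, since $\log^2d=O(\sqrt d)$.

*Case $p<d^{-1/2}$.* Treat each branch as a Bernoulli arm, sampled by a side test with error $1/4$. The branch containing $X_R$, if there is one, has mean at least $3/4$. All others have mean at most $1/4$. Select a branch by median elimination with accuracy $1/4$, and run one more side test on it, allowing error $1/200$ for each. Let $S$ be that branch if the test confirms it, and $\{v\}$ otherwise.

This takes $O(d\Delta^{-2})$ rounds, and $X_R\in S$ with probability at least $0.99$. Set $\gamma=d^{-1/2}$ and $\tau=1/10$. By (3), $\phi\le2d^{-1/2}\le d^{-1/4}$. Also $Z\le d$ always. Hence

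$$\mathbb E[e^\tau Z^\theta]\le e^{1/10}\big(e^{-1/4}+e/100\big)<1 .$$

In both cases a step takes $O(d\Delta^{-2}\tau)$ rounds, and the total credit is $O(\log_dn+\log(1/\delta))$. Lemma 2 shows that the search finds $X_R$.

The three tasks take $O(H)$ rounds in total, and Lemma 3 completes the proof. ∎

### A.3 Proof for Theorem 2

We first assume that queries are answered correctly. We use these graph-theoretic facts from Hauser and Bühlmann (2012, Proposition 16, Theorem 18 and Lemma 23):

- $\mathcal E_I$ has no partially directed cycle and no induced subgraph $a\to b-c$.
- Its cells are chordal, and each queried node is a cell by itself.
- $D$ has no v-structure inside a cell.
- A connected DAG without v-structures has exactly one source.

By the first fact, a node with an arrow into a cell has an arrow to every node of that cell. By the last two, each cell $G$ has a node $\rho_G$ from which all of $G$ is reached by directed paths of $D$ inside $G$. Consequently,

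$$\mathrm{reach}(G)=\mathrm{De}(\rho_G).\tag{4}$$

In particular, $\mathrm{De}(v)$ is a known union of cells once $v$ has been queried.

**Lemma 4 (splitting a cell).** Let $\nu$ be a measure on a cell $G$. With $O(\log\omega)$ queries in expectation, a procedure $\mathrm{Split}(G,\nu)$ returns a queried node $v\in G$ with $\nu(\mathrm{De}(v)\cap G)\ge\nu(G)/2$. Afterwards, each cell inside $G$ with more than one node has mass at most $\nu(G)/2$.

*Proof.* Choose a nonempty clique $Q$ such that every component of $G-Q$ has mass at most $\nu(G)/2$ (Gilbert et al., 1984). To obtain one, assign the mass of each node to a clique containing it in a junction tree, and take a central clique.

The DAG orders $Q$ as $z_1\to\dots\to z_k$. Call $z_i$ *big* if $\nu(\mathrm{De}(z_i)\cap G)\ge\nu(G)/2$. The big nodes form a prefix. The set $G\setminus\mathrm{De}(z_1)$ avoids $Q$. If it is nonempty, it is connected, because it contains the directed paths inside $G$ from $\rho_G$ to its members. So $z_1$ is big.

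Repeatedly query a uniformly random remaining node of $Q$. Discard it, together with its predecessors if it is big and its successors otherwise. This queries the last big node $z_i$, which we return, and also $z_{i+1}$ if it exists.

A node $z_j$ with $j\le i$ is queried only if it is drawn first among $z_j,\dots,z_i$. The symmetric statement holds for $j>i$. The expected number of queries is therefore at most $2(1+\log\omega)$.

Finally, a new cell inside $G$ with more than one node lies outside $\mathrm{De}(z_i)$, or lies inside $\mathrm{De}(z_{i+1})$, or avoids $Q$. In each case its mass is at most $\nu(G)/2$. ∎

We also apply Split to measures $\nu$ on $\mathrm{reach}(G)$. First move the mass of each $y\notin G$ to the last node of $G$ on some path from $G$ to $y$ in $\mathcal E_I$. That node has arrows to a whole cell whose reach contains $y$, so by (4) it is an ancestor of $y$. The returned node thus satisfies

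$$\nu(\mathrm{De}(v))\ge\nu(\mathrm{reach}(G))/2.\tag{5}$$

**Lemma 5 (finding a frontier).** If $\max_uq(u)\le1/2$, a frontier with at most $\max\{s,h\}$ cells can be found with $O(\lambda\log\omega)$ queries in expectation.

*Proof.* Start from $\mathcal E(D)$. If no cell is heavy, return the $s$ cells without incoming arrows. Their reaches cover $V$.

Otherwise let $G$ be a *lowest* heavy cell, meaning that its reach contains no other heavy cell. Repeat the following pass.

1. If $G=\{v\}$, return the cells in $\mathrm{De}(v)\setminus\{v\}$ that are reached by no other cell in that set.
2. Run Split on $G$ with $q$ restricted to $\mathrm{reach}(G)$, obtaining $v$. If the cell $\{v\}$ is light, return it.
3. Let $G'$ be a lowest heavy cell in $\mathrm{De}(v)$. Run Split on $G'$ with the counting measure. Replace $G$ by a lowest heavy cell inside $G'$.

The cells returned in item 1 are light. Their reaches cover $\mathrm{De}(v)\setminus\{v\}$, which has mass greater than $3/4-1/2$. The source of each such cell has no other ancestor in this set, so it is a child of $v$ in the transitive reduction. Hence there are at most $h$ of these cells. In item 2, (5) gives $q(\mathrm{De}(v))\ge3/8$. Both outputs are therefore frontiers.

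When a lowest heavy cell is refined, the new cell containing its source is heavy. Pieces of light cells remain light. So item 3 is well defined, and $G'\subseteq G$.

Suppose $G'\ne\{v\}$. A path from $v$ to $G'$ stays inside $G$, since there was no partially directed cycle before the refinement. It enters $G'$ by an arrow from some $a\in G$, and $a$ is then adjacent to all of $G'$. Hence $|G'|\le d$, and the clique number of $G'$ is smaller than that of $G$.

By Lemma 4, after $t\ge1$ complete passes the current cell is a single node, or has size at most $d/2^t$ and clique number at most $\omega-t$. At most $\lambda$ passes therefore make queries. ∎

**Noisy queries.** Put $\beta_0=1/2000$. A step of Algorithm 2 makes one *frontier call*, given by Lemma 5, and $k$ *branch calls*. Branch call $j$ runs Split on $G_j$ with $q$ restricted to $U_j$, and then applies Lemma 1(b) to the output $x_j$. Every branch call starts from the graph left by the frontier call and ignores the other branch calls.

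Cap each call at $3/\beta_0$ times its bound on the expected number of queries. Answer queries by Lemma 1(a), with error $\beta_0/3$ divided by the cap. Run the ancestry test with error $\beta_0/3$. Abort a call that would exceed its cap, or whose answers agree with no member of $[D]$. An aborted branch call gives no answer, and an aborted frontier call ends the step with nothing marked.

Say that a call is *sound* if it finishes and all its answers are correct. By comparison with the error-free run, each call is sound with probability at least $1-\beta_0$.

Any frontier call that finishes is an error-free run for some member of $[D]$. So $k\le\max\{s,h\}$ always holds. Since $\omega\le d+1$, a query takes $O(K\varepsilon^{-2}\log d)$ rounds. The length of a step is therefore

$$O\big(K\varepsilon^{-2}(s+h+\lambda)\log\omega\log d+K\Delta^{-2}(s+h)\big).$$

**Progress.** Let $A$ be the marked set. The target $X_R$ can be marked only if one of three calls is unsound: the frontier call, branch call $J$, or the branch call whose set $U_j$ contains $X_R$. Thus $\Pr(X_R\in A)\le3\beta_0$.

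Condition on a sound frontier call and on the results of the branch calls. Let $a_0$ and $a_1$ be the sums of $q(U_j)$ over the sound calls that answered no and yes, respectively. By (5), $q(A)\ge a_0/2$. With probability at least $a_1$, the index $J$ selects a yes answer, and then $q(A)\ge1/4$ because $G_J$ is light. The conditional mean of $q(A)$ is thus at least $(a_0+a_1)/8$.

Since $\sum_jq(U_j)\ge1/4$, it follows that $\mathbb Eq(A)\ge(1-\beta_0)^2/32\ge1/40$. By (3),

$$\mathbb EZ\le1-\frac1{80}+9\beta_0<e^{-1/200}.$$

Lemma 2, with $\theta=1$ and $\beta=\delta/2$, finds $X_R$ in $O(\log(n/\delta))$ steps. Lemma 3 completes the proof. ∎

### A.4 Comparison with the parameters of LMT

Let $C(D)$ be the number of chain components. Then $s\le C(D)$. In the transitive reduction of a member of $[D]$, a node $v$ has at most one child in each chain component other than its own. Hence $h\le d+C(D)$, which gives the comparison for forests.

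Now let the component $G$ of $v$ have an intersection-incomparable junction tree $\mathcal T_G$. Label each edge of $\mathcal T_G$ by the intersection of its two cliques, so that adjacent edges never have nested labels. Let $Q$ be the clique formed by $v$ and its parents in $G$, and extend it to a maximal clique $M$.

As $G$ contains no v-structure, the children of $v$ in the transitive reduction that lie in $G$ are sources of $G-Q$. They therefore lie in distinct components of $G-Q$. At most one such component meets $M$. For any other component, the cliques meeting it form a subtree of $\mathcal T_G$, and these subtrees are disjoint.

The edge leaving such a subtree toward $M$ has its label inside $Q$. By the junction property, that label is contained in every later label on the path to $M$. So the edge must be incident to $M$.

Consequently $h\le C(D)+\max_Gd(\mathcal T_G)$, where $d(\mathcal T_G)$ is the maximum degree of $\mathcal T_G$. Also $\lambda\le\omega$, and we may take $d\le\omega\,\mathcal C_{\max}$, where $\mathcal C_{\max}\ge2$ bounds the number of maximal cliques in a component. Substituting in Theorem 2 gives the comparison stated in Section 5.

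### A.5 Proof for Theorem 3

**Instances.** Name the $K$ values as follows: two *bits* 0 and 1, a symbol $\star$, and $k=K-3\ge K/4$ *keys*. Take the complete $b$-ary tree of the largest depth $L$ that has at most $n$ nodes. Then $L\ge1$ and $b^{L+1}>n/2$, so $L\ge\frac13\log_bn$.

Let $X_R=r$ be a uniformly random leaf. Let $r_0,\dots,r_L=r$ be the path to it from the top node. Let $V_\ell$ consist of $r_\ell$ and all nodes below it. Rewards are $N(f(X_R),1)$, with $f(\star)=1$. Except as specified next, $f=0$, and each variable not intervened on is an independent fair bit.

- **Family A** has $b=2$, and its edges point away from $r$. Each node $v$ has an independent uniform key $\kappa_v$. When $v=\kappa_v$, its causal children are bits with mean $1/2+2\varepsilon$.
- **Family B** has $b=d-1$, and its edges point away from $r_0$. A node whose parent holds a key copies that key. One uniform key $\kappa$ has $f(\kappa)=\Delta$.

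Assumptions 2 and 3 hold in both families. We arrange faithfulness at the end.

Let $\sigma$ be the number of interventions on tree nodes before the first intervention on $r$. Put $\sigma=\infty$ if $r$ is never intervened on. Every action that does not intervene on $r$ has mean at most $1/2$, so

$$R_T\ge\tfrac12\min\{T,\sigma\}.\tag{6}$$

The law of $\sigma$ does not change if we *mute* the instance by making every intervention on $r$ return an $N(0,1)$ reward. We work with muted instances.

**One level.** Fix integers $1\le m\le\sqrt n/30$ and $1\le\ell\le\lceil L/2\rceil$. Stop play just after the $m$-th intervention in $V_{\ell-1}$, or at time $T$ if that comes first. Let $\mathbb P$ be the joint law of the instance and the stopped history.

Let $F_\ell$ be the event that the stopped history has no intervention on $r$ and at most $m/2$ interventions in $V_\ell$. If $F_\ell$ holds and $\sigma<\infty$, then at least $m/2$ interventions in $V_{\ell-1}\setminus V_\ell$ precede the first one on $r$. These sets are disjoint for different $\ell$, so

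$$\sigma\ge\frac m2\sum_{\ell\le\lceil L/2\rceil}\mathbf 1_{F_\ell}.\tag{7}$$

**Lemma 6.** There is a law $\mathbb Q$ with $\mathbb Q(F_\ell)\ge0.45$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\iota m$ in each of these cases:

(i) family A, with $\iota=32\varepsilon^2/k$;

(ii) family B, with $\iota=\Delta^2/(2b)$;

(iii) family B and $\ell=1$, with $\iota=\Delta^2/(2k)$.

*Proof.* Keep the prior, the policy and the stopping rule, and change the feedback as follows. By the chain rule, the divergence is the $\mathbb Q$-expected sum of the one-round divergences up to the stopping time.

(i) Remove the effect of the keys of all nodes in $V_{\ell-1}$. The history is then independent of those keys. On average, at most $m/k$ interventions in $V_{\ell-1}$ use the key of their node. A node has at most two causal children, so each such round contributes at most

$$2\,\mathrm{kl}(\tfrac12,\tfrac12+2\varepsilon)=-\log(1-16\varepsilon^2)\le32\varepsilon^2 .$$

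(ii) Give mean reward 0 to every intervention in $V_{\ell-1}\setminus\{r_{\ell-1}\}$. Given $r_{\ell-1}$ and the history, each node of this set is an ancestor of $r$ with probability at most $1/b$. Only interventions on these ancestors contribute, and each contributes at most $\Delta^2/2$.

(iii) Give mean reward 0 to every action. The history is then independent of $\kappa$. On average, at most $m/k$ interventions use $\kappa$, and each contributes at most $\Delta^2/2$.

In all three cases, the history under $\mathbb Q$ is independent of $r$ given $r_{\ell-1}$. In case (i), this holds because $r_{\ell-1}$ determines the causal children of every node outside $V_{\ell-1}$.

At most one of the $b$ subtrees below $r_{\ell-1}$ receives more than $m/2$ interventions. Moreover, $V_{\ell-1}$ has $b^{L-\ell+1}\ge\sqrt{n/2}$ leaves. Hence $\mathbb Q(F_\ell^c)\le1/b+m/\sqrt{n/2}\le0.55$. ∎

We use two choices of $m$. Both are at least 1, because $\varepsilon,\Delta\le1/80$. Both are at most $H/100\le\sqrt n/30$.

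**The terms in $\log n$.** In cases (i) and (ii), take $m=\lfloor1/(200\iota)\rfloor$. Pinsker's inequality gives $\mathbb P(F_\ell)\ge0.4$ for every $\ell$. By Markov's inequality, with probability at least $1/4$, at least a fifth of these events hold. Then (7) gives

$$\Pr(\sigma\ge mL/20)\ge1/4.\tag{8}$$

The threshold is $\Omega(K\varepsilon^{-2}\log n)$ in case (i), and $\Omega(d\Delta^{-2}\log_dn)$ in case (ii).

**The terms in $\log(1/\delta)$.** In all three cases, take $\ell=1$ and $m=\lfloor\log(1/\delta)/(200\iota)\rfloor$. Data processing gives

$$0.45\log\frac1{\mathbb P(F_1)}-\log2\le\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{\log(1/\delta)}{200}.$$

For $\delta\le1/16$, this implies $\mathbb P(F_1)\ge2\delta$. On $F_1$ we have $\sigma\ge m/2$. The three thresholds have orders $K\varepsilon^{-2}\log(1/\delta)$, $d\Delta^{-2}\log(1/\delta)$ and $K\Delta^{-2}\log(1/\delta)$.

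**The term in $T$.** This is the standard two-instance argument (Lattimore and Szepesvári, 2020, Chapters 15 and 17). Take one variable that observationally always holds a value with $f=0$. Number the other values $1,\dots,K-1$, and put

$$\xi=\min\Big\{\frac14,\ \sqrt{\frac{(K-2)\log(1/(8\delta))}{2T}}\Big\}.$$

In the first instance, value 1 has mean $1/2+\xi$, and values $2,\dots,K-1$ have mean $1/2$. One of the latter is played at most $T/(K-2)$ times in expectation. The second instance raises its mean to $1/2+2\xi$. Both instances satisfy Assumptions 1–3.

The divergence between the two laws of the history is at most $\log(1/(8\delta))$. Apply the Bretagnolle–Huber inequality to the event that value 1 is played at most $T/2$ times. It shows that in one of the two instances, $R_T\ge\xi T/2$ with probability at least $2\delta$. This threshold has order $\min\{T,\sqrt{KT\log(1/\delta)}\}$.

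**Faithfulness.** Within each of the families A and B, all graphs are Markov equivalent. For a DAG on binary variables, the parameters that give an unfaithful law have Lebesgue measure zero (Meek, 1995). So there are laws $P$ on bit vectors, arbitrarily close to uniform, that are Markov and faithful to every graph of the family.

Modify each instance so that a node follows the conditional law given by $P$ whenever all its parents hold bits. All instances in the family now satisfy Assumption 1 and give the learner the same input $(\mathcal E(D),P)$. Their mean rewards are unchanged.

If $P$ is close enough to uniform, Assumption 2 still holds, and the law of the $T$-round history under any strategy moves by less than $\delta$ in total variation. Apply the bounds above to the strategy that the policy uses on this input. Each event of probability at least $2\delta$ retains probability greater than $\delta$ under the prior, and hence on some instance.

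The largest of the six terms we have treated is at least a sixth of $H+\sqrt{KT\log(1/\delta)}$. Together with (6), this proves the theorem. ∎

### A.6 Proof for Theorem 4

Take $g$ independent copies of family A, each built with $n'=n/(2g)$ in place of $n$. Let $X_R$ be the causal root of a uniformly random copy. This forest has $s=g$ and $h\le3$.

The hypothesis gives $n'\ge\max\{\sqrt n,K^2/\varepsilon^4\}$. So $m=\lfloor k/(6400\varepsilon^2)\rfloor$ satisfies $1\le m\le\sqrt{n'}/30$, and $N=mL/20$ has order $K\varepsilon^{-2}\log n$.

Mute the instance, and let $\sigma$ count only interventions in the selected copy. The other copies can be simulated as part of the policy, so (8) gives $\Pr(\sigma\ge N)\ge1/4$.

Put $t=\min\{T,\lceil gN/8\rceil\}$. The muted history is independent of which copy was selected. In the first $t-1$ rounds, that copy therefore receives at most $N/8$ interventions in expectation. It receives $N$ or more with probability at most $1/8$.

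If it receives fewer than $N$ and $\sigma\ge N$, then none of the first $t$ actions intervenes on $X_R$. Hence $R_T\ge t/2$ with probability at least $1/8$.

For the second forest, add two nonadjacent sources $a,a'$, each with an arrow to every tree node. Both are fair bits unless intervened on. If either equals $\star$, all tree nodes take the first key, and we give this key $f=1/2$. Otherwise the trees behave as before.

Assumptions 2 and 3 hold. All new arrows lie in v-structures, so the chain components are the $g$ trees and the two sources. Thus $s=2$ and $h=g$. Interventions on $a$ or $a'$ have the same feedback law in every instance and have mean at most $1/2$. The preceding argument therefore applies unchanged.

For both forests, the faithfulness modification of Appendix A.5 leaves a probability greater than $1/16$. ∎
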